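\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\textnormal{\textsc{Reg}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\title{On the Robustness of $\epsilon$-Greedy in Contextual Bandit Mechanisms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pay-per-click auction that learns has to cope with strategic bids, with users who differ from one another, and with fraudulent clicks. Xu, Kumar and Abernethy (2023) showed that a contextual $\epsilon$-greedy mechanism has low welfare regret when all three are present. Their proof controls three random quantities in turn: the number of explore rounds, the number of corrupted explore rounds, and the sampling error. We give a shorter, self-contained proof in which the first two never have to be estimated. The allocation and the prices are unchanged when the click estimates are rescaled, and after the right rescaling the estimation error is a single martingale plus a term bounded on every sample path. The resulting bound implies the original one term by term, with its constants. It also improves the leading term from $K^{4/3}T^{2/3}$ to $K^{1/3}T^{2/3}$ and removes a factor $K$ from the cost of corruption.
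\end{abstract}

\section{Introduction}

In a pay-per-click auction the best ad to display depends on two things that the platform does not know: what a click is worth to each advertiser, and how likely each ad is to be clicked. The first has to be elicited and the second has to be learned. \citet{BSS14} and \citet{DK09} showed that the two tasks interfere, and that deterministic truthful mechanisms must accept regret of order $T^{2/3}$ over $T$ rounds.

\citet{XKA23} added contexts and click fraud to this problem. In their model there are $K$ agents, the benchmark is the best of $m$ experts that map contexts to agents, and an adversary may alter the clicks in $C$ rounds. The agents are $\alpha$-rational, meaning that they report their values unless a lie gains more than $\alpha$. The main theorem of that paper (Theorem~7, whose uncorrupted version is Theorem~5) bounds the welfare regret of a contextual $\epsilon$-greedy mechanism. The authors summarize the bound as $\tilde O(T^{2/3}K^{4/3}+T^{1/3}K^{2/3}/\alpha^2+C/\alpha+KC)$.

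The mechanism's click estimates are ratios with a random denominator and a corrupted numerator, and the original proof treats the pieces separately. One Chernoff bound shows that enough rounds explore. A second, split into two cases by the size of $C$, shows that few of those rounds are corrupted. Hoeffding's inequality then handles the sampling error, and the resulting events are intersected over all rounds.

In this paper we replace these steps by one exponential moment calculation. Three observations make this possible.
\begin{enumerate}
\item \emph{Explore rounds need not be counted.} The chosen expert is an argmax and the price per click is a ratio, so neither depends on the scale of the estimates. The analysis may therefore use a deterministic denominator, with no error and no change to the mechanism.
\item \emph{Corrupted samples need not be counted.} The adversary moves before the mechanism tosses its coins, so exploration samples corrupted clicks as fairly as clean ones. All the randomness fits into one martingale, and after $n$ rounds the remaining bias is at most $C/n$ with certainty.
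\item \emph{Welfare is no harder to estimate than one click probability.} Both are values of the same linear form, so one bound serves the agents and the platform, and errors are never summed over agents.
\end{enumerate}
The proof, given in full in the appendix, consists of two short lemmas and a sum. It quotes no concentration theorem and no result on auctions. It yields the stronger bound $\tilde O(T^{2/3}K^{1/3}+T^{1/3}K^{2/3}/\alpha^2+C/\alpha)$.

\paragraph{Other related work:}
The closest technique is that of \citet{GKT19}. Their algorithm for corrupted bandits, which involves neither contexts nor bids, divides rewards by the expected number of pulls. They bound the clean part of the estimate by a Chernoff bound and the corrupted part by a martingale. Our Lemma~\ref{lem:error} is a contextual version of their estimate with the two parts merged, and scale invariance is what lets it apply to the mechanism of \citet{XKA23}. The calculation inside it is the standard one behind the inequality of \citet{Fre75}, as used for contextual bandits by \citet{BLLRS11}. Our Lemma~\ref{lem:round} combines the payment argument of \citet{Mye81} with the comparison of true and estimated utilities in \citet{XKA23}; we reprove both and claim neither. Without bids or corruptions, the $T^{2/3}$ rate for greedy selection among experts is due to \citet{LZ07}.

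Truthfulness under corruption was studied earlier by \citet{AKLX20}. Later work on learning in auctions treats revenue in contextual second-price auctions \citep{ZL23}, contextual procurement \citep{CFZ26}, and monotone allocation with adversarial rewards \citep{HS26}. These papers analyze other mechanisms, and we know of no other proof of the theorem considered here.

\section{Preliminaries}

We use the model of \citet{XKA23}. There is a set $\cA$ of $K\ge2$ agents, and agent $a$ has value $\mu(a)\in[0,1]$ per click. In each round $t=1,\dots,T$ the agents submit bids $\bm b^t\in[0,1]^K$ without seeing the context $x^t$, which is drawn independently from a fixed distribution. The platform displays the ad of one agent $a^t$ and charges her only if it is clicked. We write $c^t(a)\in\{0,1\}$ for the click result that agent $a$ would get if displayed; the platform sees only $c^t(a^t)$. In the absence of corruption, this result is $1$ with probability $\rho(a,x^t)$. The platform has a class $\cH$ of $m$ experts, each a map from contexts to agents.

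\begin{definition}[Click probability and reported welfare]
For an agent $a$, an expert $h$ and a vector $\bm v\in[0,1]^K$, let
\[
\Pi(a,h)=\E_x\big[\rho(a,x)\one\{h(x)=a\}\big],
\qquad
R(h,\bm v)=\sum_{a\in\cA}v(a)\,\Pi(a,h).
\]
\end{definition}

Thus $R(h,\bm\mu)$ is the expected welfare of $h$, and $R(h,\bm e_a)=\Pi(a,h)$ for the unit vector $\bm e_a$. We collect these test vectors in the set $V=\{\bm e_a:a\in\cA\}\cup\{\bm\mu\}$.

\xhdr{Objective.} Let $h^\star$ maximize $R(\cdot,\bm\mu)$ over $\cH$. The expected welfare regret is
\[
\Reg(T)=T\,R(h^\star,\bm\mu)-\E\sum_{t=1}^T\mu(a^t)\,c^t(a^t).
\]

\xhdr{Incentives.} In the mechanism below a bid affects only the round in which it is made. Let $u^t(a,y)$ be the expected utility of agent $a$ in round $t$ when she bids $y$, given the history and the other bids. It is written out in \eqref{eq:utility}.

\begin{definition}[$\alpha$-rational]
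Let $\alpha\in(0,1]$. Agent $a$ is $\alpha$-rational if she bids $\mu(a)$ in every round $t$ in which $u^t(a,y)\le u^t(a,\mu(a))+\alpha$ for all $y$. Her bids in other rounds are unrestricted.
\end{definition}

\section{Contextual bandit mechanisms}

\subsection{The $\epsilon$-Greedy Mechanism}

We recall Algorithm~1 of \citet{XKA23}, which has a parameter $\epsilon\in(0,1]$. At round $t$, let $t_e$ be the set of earlier explore rounds, and let
\[
\hat\Pi^t(a,h)=\frac{K}{|t_e|}\sum_{s\in t_e}\one\{a^s=h(x^s)=a\}\,c^s(a),
\]
with $\hat\Pi^t=0$ if $t_e$ is empty. Let $h^t$ be the expert that maximizes $\sum_a b^t(a)\hat\Pi^t(a,h)$, with ties broken by a fixed order. With probability $\epsilon$, round $t$ is an \emph{explore round}, in which a uniformly random agent is displayed for free. Otherwise it is an \emph{exploit round}, and $a^t=h^t(x^t)$.

To define the price in an exploit round, fix an agent $a$ and the bids of the others. Let $h_y$ be the expert that would be chosen if she bid $y$, and put $\hat g(y)=\hat\Pi^t(a,h_y)$. Her price per click at bid $y$ is
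\begin{equation}\label{eq:price}
p(y)=y-\frac{\int_0^y\hat g(w)\,\mathrm dw}{\hat g(y)}\quad\text{if }\hat g(y)>0,
\qquad p(y)=0\quad\text{otherwise}.
\end{equation}
As in the original paper, her utility is computed from the true click probabilities:
\begin{equation}\label{eq:utility}
u^t(a,y)=\big(\mu(a)-p(y)\big)\,\Pi(a,h_y).
\end{equation}
Explore rounds ignore the bids. Including them in \eqref{eq:utility} would multiply every gain from misreporting by $1-\epsilon$, so our results hold under that convention too.

\subsection{Accuracy up to Scale}

Multiplying the whole table $\hat\Pi^t$ by a positive number changes none of the experts $h^t$ and $h_y$, and the factor cancels in \eqref{eq:price}. So it is enough for some multiple of the table to be accurate.

\begin{lemma}\label{lem:round}
Suppose all agents are $\alpha$-rational. Let $\tilde\Pi$ be a positive multiple of $\hat\Pi^t$, and put $\tilde R(h,\bm v)=\sum_a v(a)\tilde\Pi(a,h)$. If $\delta\le\alpha/2$ and
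\[
|\tilde R(h,\bm v)-R(h,\bm v)|\le\delta\qquad\text{for all }h\in\cH,\ \bm v\in V,
\]
then all agents bid truthfully in round $t$, and $R(h^\star,\bm\mu)-R(h^t,\bm\mu)\le2\delta$.
\end{lemma}

The intuition is that maximizing a function known to within $\delta$ loses at most $2\delta$. A truthful bid maximizes each agent's estimated utility, and under truthful bids $h^t$ maximizes the estimated welfare. The lemma is deterministic, so it does not matter how the clicks were produced.

\section{Robustness Against Data Corruption}

\xhdr{Adversarial corruptions.} The adversary is that of \citet{LMP18}: it is adaptive, but cannot foresee the mechanism's random choices. Once the bids of round $t$ are in, the following happens in order.
\begin{enumerate}
\item The context $x^t$ and clean click results $z^t\in\{0,1\}^K$ are drawn independently of everything so far, with $\E[z^t(a)\mid x^t]=\rho(a,x^t)$.
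\item The adversary, who may see everything so far, chooses $c^t\in\{0,1\}^K$.
\item The mechanism uses fresh randomness to decide whether to explore and, if so, which agent to display.
\end{enumerate}
Round $t$ is \emph{corrupted} if $c^t\ne z^t$. At most $C$ rounds are corrupted, and the mechanism does not know $C$. From now on we write
\[
q=\epsilon/K\le 1/2,\qquad L=\log(TmK).
\]

After $n\ge1$ rounds we rescale the estimates by replacing $|t_e|$ with its mean $\epsilon n$:
\begin{equation}\label{eq:rescaled}
\tilde\Pi_n(a,h)=\frac1{qn}\sum_{s=1}^n\one\{\text{round $s$ explores and }a^s=h(x^s)=a\}\,c^s(a).
\end{equation}
This is always a positive multiple of $\hat\Pi^{n+1}$, since both tables vanish if no round has explored. Put $\tilde R_n(h,\bm v)=\sum_a v(a)\tilde\Pi_n(a,h)$.

\begin{lemma}\label{lem:error}
Fix an integer $n$ with $L/q\le n<T$. With probability at least $1-3/T$,
\[
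|\tilde R_n(h,\bm v)-R(h,\bm v)|\le\delta_n:=2\sqrt{\frac{L}{qn}}+\frac Cn
\qquad\text{for all }h\in\cH,\ \bm v\in V.
\]
\end{lemma}

The reason is that in every round, whatever the adversary has done, the agent recommended by $h$ is explored with probability exactly $q$. Combining the two lemmas one round at a time gives the main result.

\begin{theorem}\label{thm:main}
If all agents are $\alpha$-rational and the corruption level is $C\ge0$, then for every $\epsilon\in(0,1]$ the contextual $\epsilon$-greedy mechanism satisfies
\[
\Reg(T)\le T\epsilon+8\sqrt{\frac{KTL}{\epsilon}}+4+\frac{16KL}{\epsilon\alpha^2}+\frac{5C}{\alpha}+2C\log T.
\]
For $\epsilon=\min\{1,(KL/T)^{1/3}\}$ this gives $\Reg(T)\le\tilde O\big(T^{2/3}K^{1/3}+T^{1/3}K^{2/3}/\alpha^2+C/\alpha\big)$.
\end{theorem}

\begin{corollary}[Theorems 5 and 7 of \citealp{XKA23}]\label{cor:original}
Let $C'=C+\max\{C,6\log(T)/\epsilon\}$. Under the same assumptions,
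\[
\Reg(T)\le T\epsilon+K^2\sqrt{\frac{8TL}{\epsilon}}+3K+\frac{8K^2L}{\epsilon\alpha^2}+\frac{16C'}{\alpha}+4KC'\log T,
\]
and the last two terms may be omitted when $C=0$. For $\epsilon=2T^{-1/3}L^{1/3}K^{4/3}\le1$ this is $\tilde O(T^{2/3}K^{4/3}+T^{1/3}K^{2/3}/\alpha^2+C'/\alpha+KC')$.
\end{corollary}

The corollary confirms the bound exactly as it was stated, although the printed derivation drops two factors. There, up to $C'\epsilon$ corrupted samples of weight $K$ among at least $t\epsilon/2$ samples are charged a bias of $2C'/t$, where the count gives $2KC'/t$. Also, $\sum_{t\le T}t^{-1/2}$ is bounded by $\sqrt T$ in place of $2\sqrt T$.

\paragraph{Conclusion.}
The contextual $\epsilon$-greedy mechanism sees its estimates only up to scale. With the scale chosen as in \eqref{eq:rescaled}, one martingale accounts for the contexts, the exploration and the sampling of corrupted clicks, and one deviation bound controls both incentives and welfare. The auxiliary results of \citet{XKA23}, and their warm-up theorem for a separate context-free algorithm, are neither used nor reproved here.

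\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2020)]{AKLX20}
J.~Abernethy, B.~Kumar, T.~Lykouris, and Y.~Xu.
Bridging truthfulness and corruption-robustness in multi-armed bandit mechanisms.
In \emph{ICML Workshop on Incentives in Machine Learning}, 2020.

\bibitem[Babaioff et~al.(2014)]{BSS14}
M.~Babaioff, Y.~Sharma, and A.~Slivkins.
Characterizing truthful multi-armed bandit mechanisms.
\emph{SIAM Journal on Computing}, 43(1):194--230, 2014.

\bibitem[Beygelzimer et~al.(2011)]{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire.
Contextual bandit algorithms with supervised learning guarantees.
In \emph{AISTATS}, 2011. arXiv:1002.4058.

\bibitem[Chen et~al.(2026)]{CFZ26}
Y.~Chen, S.~Feng, and S.~Zhao.
Contextual procurement auctions with bandit learning.
arXiv:2607.05813, 2026.

\bibitem[Devanur and Kakade(2009)]{DK09}
N.~R. Devanur and S.~M. Kakade.
The price of truthfulness for pay-per-click auctions.
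In \emph{ACM Conference on Electronic Commerce}, 2009.

\bibitem[Freedman(1975)]{Fre75}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Gupta et~al.(2019)]{GKT19}
A.~Gupta, T.~Koren, and K.~Talwar.
Better algorithms for stochastic bandits with adversarial corruptions.
In \emph{COLT}, 2019. arXiv:1902.08647.

\bibitem[Hu and Simchi-Levi(2026)]{HS26}
H.~Hu and D.~Simchi-Levi.
Optimal ex-post monotone allocation in adversarial multi-armed bandits.
arXiv:2612.32604, 2026.

\bibitem[Langford and Zhang(2007)]{LZ07}
J.~Langford and T.~Zhang.
The epoch-greedy algorithm for contextual multi-armed bandits.
In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Lykouris et~al.(2018)]{LMP18}
T.~Lykouris, V.~Mirrokni, and R.~Paes Leme.
Stochastic bandits robust to adversarial corruptions.
In \emph{STOC}, 2018. arXiv:1803.09353.

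\bibitem[Myerson(1981)]{Mye81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Xu et~al.(2023)]{XKA23}
Y.~Xu, B.~Kumar, and J.~Abernethy.
On the robustness of epoch-greedy in multi-agent contextual bandit mechanisms.
arXiv:2307.07675, 2023.

\bibitem[Zhang and Luo(2023)]{ZL23}
M.~Zhang and H.~Luo.
Online learning in contextual second-price pay-per-click auctions.
arXiv:2310.05047, 2023.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}
\subsection{Proofs}

\paragraph{Proof for Lemma \ref{lem:round}}
By scale invariance we may compute experts and prices from $\tilde\Pi$. Fix an agent $a$ and any bids of the others, and put $\tilde g(y)=\tilde\Pi(a,h_y)\ge0$. The expert $h_y$ scores at least as well as $h_{y'}$ at bid $y$, and the reverse holds at bid $y'$. Adding the two inequalities gives $(y-y')(\tilde g(y)-\tilde g(y'))\ge0$, so $\tilde g$ is nondecreasing. By \eqref{eq:price} it follows that $0\le p(y)\le y$ and that
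\[
\tilde u(y):=\big(\mu(a)-p(y)\big)\tilde g(y)=\big(\mu(a)-y\big)\tilde g(y)+\int_0^y\tilde g(w)\,\mathrm dw,
\]
where both sides vanish if $\tilde g(y)=0$. Hence, whichever side of $\mu(a)$ the bid $y$ lies on,
\[
\tilde u(\mu(a))-\tilde u(y)=\int_y^{\mu(a)}\big(\tilde g(w)-\tilde g(y)\big)\,\mathrm dw\ge0.
\]
Since $|\mu(a)-p(y)|\le1$, the hypothesis for $\bm v=\bm e_a$ gives $|u^t(a,y)-\tilde u(y)|\le\delta$ for all $y$. So no bid gains more than $2\delta\le\alpha$ over $\mu(a)$, and agent $a$ bids truthfully.\footnote{Allowing bids above $1$ changes nothing. A bid with $p(y)>\mu(a)$ has $u^t(a,y)\le0\le u^t(a,\mu(a))$, and every other bid has $|\mu(a)-p(y)|\le1$.}

Thus $\bm b^t=\bm\mu$, and $h^t$ maximizes $\tilde R(\cdot,\bm\mu)$. The hypothesis for $\bm v=\bm\mu$ now gives
$R(h^\star,\bm\mu)\le\tilde R(h^\star,\bm\mu)+\delta\le\tilde R(h^t,\bm\mu)+\delta\le R(h^t,\bm\mu)+2\delta$. \qed

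\paragraph{Proof for Lemma \ref{lem:error}}
Fix $h$ and $\bm v$. Write $R=R(h,\bm v)$ and $i_s=h(x^s)$, and let
\[
B_s=\one\{\text{round $s$ explores and }a^s=i_s\},\qquad
W_s=v(i_s)\,c^s(i_s),\qquad Y_s=v(i_s)\,z^s(i_s).
\]
By \eqref{eq:rescaled} we have $qn\tilde R_n(h,\bm v)=\sum_{s\le n}B_sW_s$, and therefore
\begin{equation}\label{eq:split}
\tilde R_n(h,\bm v)-R=\frac1{qn}\sum_{s=1}^nD_s+\frac1n\sum_{s=1}^n(W_s-Y_s),
\qquad D_s:=(B_s-q)W_s+q(Y_s-R).
\end{equation}
The numbers $W_s$ and $Y_s$ lie in $[0,1]$ and are equal unless round $s$ is corrupted. So the second term on the right of \eqref{eq:split} is always at most $C/n$ in absolute value.

Let $\E_s$ denote expectation given everything in the first $s-1$ rounds, so that $\E_sY_s=R$. If we condition further on the bids, the context and both click vectors of round $s$, then $W_s$ and $Y_s$ are fixed and $B_s$ is Bernoulli with mean $q\le1/2$. Hence
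\[
\E_sD_s=0,\qquad |D_s|\le(1-q)+q=1,\qquad
\E_sD_s^2=q(1-q)\,\E_sW_s^2+q^2\,\E_s(Y_s-R)^2\le q.
\]
Take $\lambda=\sqrt{L/(qn)}\le1$. Since $e^w\le1+w+w^2$ for $|w|\le1$, we get $\E_se^{\pm\lambda D_s}\le e^{\lambda^2q}$. Iterating gives $\E\exp(\pm\lambda\sum_{s\le n}D_s)\le e^{\lambda^2qn}=e^L$, so by Markov's inequality
\[
\Pr\Big\{\Big|\frac1{qn}\sum_{s=1}^nD_s\Big|>2\lambda\Big\}
=\Pr\Big\{\lambda\Big|\sum_{s=1}^nD_s\Big|>2L\Big\}\le2e^{-L}=\frac2{TmK}.
\]
There are at most $m(K+1)\le 3mK/2$ pairs $(h,\bm v)$, and a union bound finishes the proof. \qed

\paragraph{Proof for Theorem \ref{thm:main}}
The expert $h^t$ is defined in every round and is independent of $(x^t,z^t)$. Following it on the clean clicks would therefore earn $\E R(h^t,\bm\mu)$ in expectation. The actual welfare differs from this only in explore rounds and corrupted rounds, by at most $1$ in each. So
\[
\Reg(T)\le T\epsilon+C+\sum_{n=0}^{T-1}\E r_n,
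\qquad r_n:=R(h^\star,\bm\mu)-R(h^{n+1},\bm\mu)\in[0,1].
\]
Let $n_0=16L/(q\alpha^2)+4C/\alpha$, and note that $n_0>L/q>1$. For $n\ge n_0$, the AM--GM inequality gives
\[
\delta_n\le\frac\alpha4+\frac{4L}{qn\alpha}+\frac Cn=\frac\alpha4+\frac{\alpha n_0}{4n}\le\frac\alpha2,
\]
so Lemmas~\ref{lem:round} and~\ref{lem:error} give $\E r_n\le2\delta_n+3/T$. For the at most $n_0+1$ smaller values of $n$ we use $r_n\le1$. Since $\sum_{n=1}^Tn^{-1/2}\le2\sqrt T$ and $\sum_{n=2}^Tn^{-1}\le\log T$,
\[
\Reg(T)\le T\epsilon+C+(n_0+1)+8\sqrt{TL/q}+2C\log T+3.
\]
Substituting $n_0$ and $q=\epsilon/K$, and using $C\le C/\alpha$, gives the stated bound.

If $KL\le T$ and $\epsilon=(KL/T)^{1/3}$, the terms involving $\epsilon$ add up to $9(KL)^{1/3}T^{2/3}+16(KL)^{2/3}T^{1/3}/\alpha^2$. If $KL>T$, then $\Reg(T)\le T\le(KL)^{1/3}T^{2/3}$. \qed

\paragraph{Proof for Corollary \ref{cor:original}}
Compare with Theorem~\ref{thm:main} term by term. For $K\ge2$ we have $8\sqrt K\le\sqrt8\,K^2$, $4\le3K$ and $16K\le8K^2$, and also $C\le C'$. When $C=0$, the last two terms of Theorem~\ref{thm:main} vanish. The rate follows by substituting $\epsilon$. (With a single agent there is no choice to make and $\Reg(T)\le C$, so the bound holds for $K=1$ as well.) \qed

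\end{document}
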